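# Hardness 3 − ε for minimum cost node-connectivity augmentation with links between (1+δ(ε))k terminals

Claude

*Autonomous unpublished manuscript*

**Abstract** A graph is $k$-$T$-connected if it has $k$ internally disjoint paths from each node of a terminal set $T$ to each other one. In $k$-$T$-Connectivity Augmentation we must raise this number to $k+1$ by buying a cheapest subset of a given set of links. We study the version in which every link joins two terminals. For $|T|>k$, Nutov gave ratio $O\left(\ln\frac{|T|}{|T|-k}\right)$ for this version, which is a constant if $|T|\ge(1+\delta)k$ for a fixed $\delta>0$. To our knowledge, the only published lower bound is APX-hardness.

We prove that for every $0<\epsilon\le 1/2$ there is $\delta=\epsilon^{O(1)}$ such that the problem is NP-hard to approximate within $3-\epsilon$ on instances with $|T|\ge(1+\delta)k$, where $k$ is part of the input. This holds for directed and for undirected graphs, even with unit link costs. The constant $3$ cannot be raised, since ratio $3$ is achievable in polynomial time for every fixed $\delta>0$.

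**Keywords** node-connectivity augmentation · hardness of approximation · crossing biset family

## 1 Introduction

### 1.1 The problem and our results

Let $G=(V,E)$ be a directed or undirected graph with a set $T\subseteq V$ of terminals. We call $G$ **$k$-$T$-connected** if for all distinct $s,t\in T$ it has $k$ paths from $s$ to $t$, no two of which share an internal node. This paper concerns the following problem.

> **$k$-$T$-Connectivity Augmentation (with links on $T$)**
> *Input:* An integer $k$, a $k$-$T$-connected graph $G$, and a set $\hat E$ of **links** with nonnegative costs, each having both ends in $T$.
> *Output:* A cheapest $J\subseteq\hat E$ for which $G\cup J$ is $(k+1)$-$T$-connected.

For $|T|>k$, Nutov [15, Theorem 1] obtained ratio $O\left(\ln\frac{|T|}{|T|-k}\right)$. His algorithm makes three purchases. The first deals with cuts that have few terminals on the source side, the second with cuts that have few terminals on the sink side, and the third with whatever remains. The first two cost at most the optimum each, and the logarithm comes from the third.

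Suppose that $|T|\ge(1+\delta)k$ for a fixed $\delta>0$. Then the family left for the third purchase has only a bounded number of minimal and maximal members. One might hope to handle such a family together with the other cuts, at little extra cost. We show that for small $\delta$ every polynomial time algorithm must, in the worst case, pay almost in full three times, unless P=NP.

**Theorem 1** *There is a constant $C$ such that the following holds for every fixed $0<\epsilon\le1/2$, for both directed and undirected graphs. It is NP-hard to approximate $k$-$T$-Connectivity Augmentation with links on $T$ within $3-\epsilon$ on instances with $|T|\ge(1+\epsilon^C)k$. This is so even if all links have cost $1$ and $G$ is bipartite with $T$ as one side.*

Theorem 1 is the result of this paper. We include the next statement only to certify that its constant is the right one.

**Proposition 1** *For every fixed $\delta>0$, directed and undirected $k$-$T$-Connectivity Augmentation with links on $T$ and $|T|\ge(1+\delta)k$ admits ratio $3$ in polynomial time. The degree of the polynomial depends on $\delta$.*

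Let $\rho(\delta)$ be the infimum of the ratios achievable in polynomial time on these instances. If P≠NP, then
$$3-\delta^{1/C}\le\rho(\delta)\le 3\qquad\text{for all }0<\delta\le2^{-C}.$$
Thus $3$ is the least constant that can replace the ratio of [15] for all fixed $\delta$ simultaneously.

| | previous | this paper |
|---|---|---|
| hardness | APX-hard [10] | $3-\delta^{1/C}$ |
| ratio | $O(\ln(1/\delta))$ [15] | $3$ |

**Table 1** Bounds for links on $T$ and $|T|\ge(1+\delta)k$, for fixed $0<\delta\le 2^{-C}$.

Our instances have non-terminal nodes, and their $k$ grows with the input. Theorem 1 makes no claim about the case $T=V$, or about large $\delta$.

Section 2 introduces an auxiliary problem and splits Theorem 1 into two statements. These are proved in Sections 3 and 4. Section 5 proves Proposition 1.

### 1.2 Earlier and related work

The method of Fakcharoenphol and Laekhanukit [4] gives ratio $O(\ln|T|)$ for our problem. Ratios that depend only on $|T|/(|T|-k)$ were obtained in [14,15]. For $T=V$, Belgi and Nutov [2] recently achieved ratios $13/4$ for directed and $17/3$ for undirected graphs, for all $k$. They then obtained constant ratios for the $k$-Connected Subgraph problem [3]. The covering theorem of [2] assumes that every relevant separator has exactly $k$ nodes of the groundset, which fails for the groundset $T$ when $T\ne V$. If every ordered pair of terminals is a link of cost $1$, the directed problem is solvable exactly by the theorem of Frank and Jordán [7].

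On the negative side, the undirected case $T=V$ is APX-hard for $k=1$ [10] and for $k=|V|-4$ [8]. Much stronger hardness is known when links may end at non-terminals [10,11]. There are also hardness results for the model in which only selected pairs need higher connectivity [13]. Neither kind applies to our version. Our auxiliary problem resembles the simultaneous paths problem of Kakimura, Madarasi, Matuschke and Varga [9], which is APX-complete already for two paths.

We use several known ideas. The constraints in Section 3.1 are a three-prover version of Feige's proof system [5]. Representing a quadratic function with suitable signs by cuts is classical, see Rhys [17]. Forcing cuts to separate two highly connected halves of a graph follows Lando and Nutov [12]. The dynamic program in Section 5 is in the spirit of the token game of Feldman and Ruhl [6]. The main new step is to place three independent systems of path constraints on one set of links, while keeping $|T|-k$ a constant fraction of $|T|$.

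## 2 Preliminaries on bisets and gadgets

We follow the biset notation of [15].

**Definition 1** A **biset** on a groundset is a pair $\mathbb A=(A,A^+)$ of subsets with $A\subseteq A^+$. Its **inner part** is $A$, its **boundary** is $\partial\mathbb A=A^+\setminus A$, and its **co-set** $A^*$ is the complement of $A^+$. Exchanging the inner part and the co-set gives the biset $\mathbb A^*$. Intersection, union and containment of bisets are taken in each coordinate. An edge from $A$ to $A^*$ **covers** $\mathbb A$.

**Definition 2** Two bisets **cross** if their inner parts meet and their co-sets meet. A family $\mathcal F$ is **crossing** if it contains the intersection and the union of any two members that cross. Its minimal members are its **cores**. We write $\mathcal F^*=\{\mathbb A^*:\mathbb A\in\mathcal F\}$, and call $\mathcal F$ **symmetric** if $\mathcal F^*=\mathcal F$. The members of $\mathcal F$ not covered by an edge set $J$ form the family $\mathcal F^J$.

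After subdividing edges, we may assume that no edge of $G$ joins two terminals. Call a biset on $V$ **separating** if no edge of $G$ covers it and both its inner part and its co-set contain a terminal. By Menger's Theorem, $G$ is $k$-$T$-connected if and only if every separating biset has at least $k$ boundary nodes. Let
$$\mathcal T=\{(A\cap T,A^+\cap T):\mathbb A\text{ is separating},\ |\partial\mathbb A|=k\}.$$

**Lemma 1 ([15, Section 2])** *Let $G$ be $k$-$T$-connected. A link set is feasible if and only if it covers every member of $\mathcal T$. For any link set $J$ the family $\mathcal T^J$ is crossing, and in the undirected case it is symmetric.*

We now define the auxiliary problem.

**Definition 3** A **gadget** $g$ is a digraph on $I_g\cup\{\sigma,\tau\}$ in which no arc enters $\sigma$ and no arc leaves $\tau$. The elements of $I_g$ are its **items**. A set $J$ **satisfies** $g$ if $g$ has a $\sigma\tau$-path all of whose items are in $J$.

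> **Triple Path with $\ell$ colors**
> *Input:* A set $I$ of items, and three collections of gadgets, called **left**, **middle** and **right**. The item sets of each collection partition $I$. Every left and every right gadget has one of $\ell$ colors. For an item $e$, let $u(e)$ and $v(e)$ be its left and right gadgets, and let $i(e)$ and $j(e)$ be their colors. We require:
> (C1) The items of a left gadget have distinct values $j(e)$, and the items of a right gadget have distinct values $i(e)$.
> (C2) All items of a middle gadget have the same pair $(i(e),j(e))$.
> *Output:* A smallest $J\subseteq I$ that satisfies all gadgets.

Theorem 1 follows from the next two theorems.

**Theorem 2** *For every fixed $0<\eta<1/3$ there is $\ell=\eta^{-O(1)}$ such that, given an instance of Triple Path with $\ell$ colors and an integer $N$, it is NP-hard to distinguish optimum at most $N$ from optimum at least $(3-6\eta)N$.*

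**Theorem 3** *Given an instance of Triple Path with $\ell$ colors, one can construct, in time polynomial in its size and in $\ell$, an undirected instance of $k$-$T$-Connectivity Augmentation with links on $T$ such that:*

(i) *$G$ is bipartite with $T$ as one side, and $|T|=\left(1+\frac1{2\ell+2}\right)k$.*

(ii) *There is one link for each item. A link set is feasible if and only if the corresponding items satisfy all gadgets.*

(iii) *$T$ has a partition $S,S'$ such that every link joins $S$ to $S'$, and every member of $\mathcal T$ has its inner part in one of $S,S'$ and its co-set in the other.*

For undirected graphs, Theorem 1 follows by taking $\eta=\epsilon/7$ and unit costs. Then $2\ell+2\le\epsilon^{-C}$ for an absolute constant $C$.

For directed graphs, replace every edge and every link by two opposite arcs. This does not change $\mathcal T$. By (iii), the members with inner part in $S$ can be covered only by links from $S$ to $S'$, and the other members only by links from $S'$ to $S$. Each of these two covering problems is a copy of the undirected one. Hence the optimum doubles and the gap is preserved.

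## 3 Hardness of Triple Path (Theorem 2)

### 3.1 Constraints on three variables

An instance of **Label Cover** is a bipartite graph with all edges directed from the first side to the second, together with label sets $\Sigma_1,\Sigma_2$ for the two sides and a surjection $\mathrm{pr}_f:\Sigma_1\to\Sigma_2$ for every edge $f$. A labeling satisfies $f$ if $\mathrm{pr}_f$ maps the label of its tail to the label of its head. The following standard statement is obtained by parallel repetition of the clause-variable game for 3SAT-5.

**Theorem 4 ([1,5,16])** *For every fixed $0<\eta<1/3$ there is $D=\eta^{-O(1)}$ for which the following is NP-hard. Given a Label Cover instance whose degrees and label set sizes are at most $D$, distinguish the **yes case**, in which some labeling satisfies all edges, from the **no case**, in which every labeling satisfies at most an $\eta$ fraction of them.*

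Fix such an instance. A **constraint** is an ordered triple $\phi=(f_1,f_2,f_3)$ of edges, and $\Phi$ is the set of all constraints.

For $s\in\{1,2,3\}$, the **variable** $x_s(\phi)$ consists of the index $s$, called its **position**, and a triple of nodes. Coordinate $s$ of the triple is the head of $f_s$, and each other coordinate is the tail of the corresponding edge. A **value** of a variable is a triple of labels for its nodes. Every variable belongs to at most $D^3$ constraints.

For $\lambda\in\Sigma_1^3$, let $\lambda^{\phi,s}$ be the value of $x_s(\phi)$ obtained from $\lambda$ by applying $\mathrm{pr}_{f_s}$ to coordinate $s$.

**Lemma 2**

(i) *In the yes case, there are a value $\psi(x)$ for each variable $x$ and a triple $\lambda_\phi\in\Sigma_1^3$ for each constraint $\phi$ such that $\psi(x_s(\phi))=\lambda_\phi^{\phi,s}$ for all $\phi$ and $s$.*

(ii) *In the no case, let $q_x$ be a probability distribution on the values of $x$, for each variable $x$. Then for any $s\ne s'$,*
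$$\sum_{\phi\in\Phi}\ \sum_{\lambda\in\Sigma_1^3}q_{x_s(\phi)}(\lambda^{\phi,s})\,q_{x_{s'}(\phi)}(\lambda^{\phi,s'})\le\eta|\Phi| .$$

*Proof* For (i), read all values from a labeling that satisfies every edge.

We prove (ii). Draw a value $\psi(x)$ from $q_x$, independently for all $x$. The sum is the expected number of pairs $(\phi,\lambda)$ with
$$\psi(x_s(\phi))=\lambda^{\phi,s}\quad\text{and}\quad\psi(x_{s'}(\phi))=\lambda^{\phi,s'}.$$
Every $\phi$ has at most one such $\lambda$, since each coordinate of $\lambda$ appears unchanged in one of $\lambda^{\phi,s},\lambda^{\phi,s'}$.

Fix $\psi$ and the two edges of $\phi$ other than $f_s$. Coordinate $s$ of $\psi(x_{s'}(\phi))$ now depends only on the tail of $f_s$, and coordinate $s$ of $\psi(x_s(\phi))$ only on its head. These coordinates define a labeling. If $\lambda$ exists, this labeling satisfies $f_s$. That happens for at most an $\eta$ fraction of the choices of $f_s$. □

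### 3.2 The items and the gadgets

A direct reduction would have a gadget for each variable and an item for each pair $(\phi,\lambda)$. Two gadgets could then share many items, which (C1) forbids. We therefore take many copies of each gadget and connect them along parabolas.

Let $p$ be the least prime with $p\ge3D^6/\eta^2$, and let $\Gamma=\mathbb F_p^2$. The colors are the elements of $\Gamma$, so $\ell=p^2=\eta^{-O(1)}$.

Say that two distinct pairs $(\phi,\lambda)$ and $(\phi',\lambda')$ conflict if $\phi$ and $\phi'$ have a common variable. Each pair conflicts with fewer than $3D^6$ others. Thus we can greedily choose numbers $\theta(\phi,\lambda)\in\mathbb F_p$ that differ on conflicting pairs. For $z\in\mathbb F_p$ let
$$\gamma(\phi,\lambda,z)=\big(z,\ z^2+\theta(\phi,\lambda)\big)\in\Gamma .$$

There is a gadget $(x,i,j)$ for every variable $x$ and all $i,j\in\Gamma$. It is left, middle or right according as $x$ has position $1$, $2$ or $3$. A left gadget $(x,i,j)$ has color $i$, and a right gadget $(x,i,j)$ has color $j$.

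The items are the tuples $(\phi,\lambda,z,i,j)\in\Phi\times\Sigma_1^3\times\mathbb F_p\times\Gamma^2$. With $\gamma=\gamma(\phi,\lambda,z)$, such an item belongs to the three gadgets
$$(x_1(\phi),\,i,\,j+\gamma),\qquad(x_2(\phi),\,i,\,j),\qquad(x_3(\phi),\,i+\gamma,\,j).\tag{1}$$
So a gadget of a variable $x$ has exactly one item for every triple $(\phi,\lambda,z)$ such that $\phi$ contains $x$.

The item in (1) has color pair $(i,j)$, which gives (C2). The vector $\gamma(\phi,\lambda,z)$ determines $z$ and $\theta(\phi,\lambda)$. Hence distinct items of one gadget have distinct vectors $\gamma$, which gives (C1).

It remains to define the arcs of a gadget of a variable $x$ of position $s$. For each value $\omega$ of $x$, the gadget has a separate branch from $\sigma$ to $\tau$. The branch has one layer for each pair $(\phi,z)$ such that $\phi$ contains $x$, in an arbitrary order. This layer consists of the items of the gadget whose triple $(\phi,\lambda,z)$ has $\lambda^{\phi,s}=\omega$. We include all arcs from $\sigma$ to the first layer, from each layer to the next, and from the last layer to $\tau$. Every item lies in exactly one layer of one branch. Thus a $\sigma\tau$-path chooses a value of $x$, and then one item consistent with this value for each $(\phi,z)$.

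Let $N=|\Phi|p^5$. In the yes case, the $N$ items $(\phi,\lambda_\phi,z,i,j)$ satisfy all gadgets, by Lemma 2(i).

### 3.3 The no case

We need a standard mixing estimate.

**Lemma 3** *For $Y,Y'\subseteq\Gamma$ and $\theta\in\mathbb F_p$, the number of pairs $(y,z)\in Y\times\mathbb F_p$ with $y+(z,z^2+\theta)\in Y'$ is at most*
$$p^3\left(\frac{|Y|}{p^2}\cdot\frac{|Y'|}{p^2}+\frac1{\sqrt p}\right).$$

*Proof* The number is $\langle 1_Y,W1_{Y'}\rangle$, where $(Wh)(y)=\sum_z h(y+(z,z^2+\theta))$. The characters of $\Gamma$ form an orthogonal eigenbasis of $W$. The eigenvalues are $\zeta^{b\theta}\sum_z\zeta^{az+bz^2}$ for $(a,b)\in\Gamma$, where $\zeta$ is a primitive $p$th root of unity.

The eigenvalue is $p$ for $a=b=0$, and is $0$ for $b=0\ne a$. For $b\neq0$ it has modulus $\sqrt p$, by the Gauss sum formula. So the number is at most $|Y||Y'|/p+\sqrt{p|Y||Y'|}$. Finally, $|Y|,|Y'|\le p^2$. □

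**Lemma 4** *In the no case, every $J$ that satisfies all gadgets has $|J|\ge(3-6\eta)N$.*

*Proof* In every gadget fix a $\sigma\tau$-path with items in $J$. This assigns a value to each gadget. Let $J_s$ be the set of items on the paths in gadgets of position $s$. Then $|J_s|=|\Phi|\cdot p\cdot|\Gamma|^2=N$. By inclusion-exclusion, it suffices to prove $|J_s\cap J_{s'}|\le2\eta N$ for each of the three pairs of positions.

Give the gadget $(x,i,j)$ new coordinates $(o,y)\in\Gamma^2$ as follows:

- $(o,y)=(i,j)$ if $(s,s')=(2,1)$;
- $(o,y)=(j,i)$ if $(s,s')=(2,3)$;
- $(o,y)=(i+j,i)$ if $(s,s')=(1,3)$.

By (1), in each case the items with a given triple $(\phi,\lambda,z)$ correspond bijectively to the pairs $(o,y)$. The item of $(o,y)$ lies in the gadget of $x_s(\phi)$ with coordinates $(o,y)$, and in the gadget of $x_{s'}(\phi)$ with coordinates $(o,y+\gamma(\phi,\lambda,z))$.

Fix $o$. Let $Y(x,\omega)$ be the set of those $y$ for which the gadget of $x$ with coordinates $(o,y)$ has value $\omega$. Then $q_x(\omega)=|Y(x,\omega)|/p^2$ is a probability distribution. If the item given by $(\phi,\lambda,z)$ and $(o,y)$ is in $J_s\cap J_{s'}$, then
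$$y\in Y(x_s(\phi),\lambda^{\phi,s})\quad\text{and}\quad y+\gamma(\phi,\lambda,z)\in Y(x_{s'}(\phi),\lambda^{\phi,s'}).$$
Apply Lemma 3 to each $(\phi,\lambda)$, sum, and use Lemma 2(ii). The number of items of $J_s\cap J_{s'}$ with this $o$ is at most
$$p^3|\Phi|\left(\eta+D^3/\sqrt p\right)\le2\eta p^3|\Phi| .$$
Summing over the $p^2$ choices of $o$ gives $2\eta N$. □

For fixed $\eta$ the construction takes polynomial time. This proves Theorem 2.

## 4 From gadgets to graphs (Theorem 3)

We first arrange that there is exactly one middle gadget for each color pair $(i,j)$. Two middle gadgets with the same pair can be joined in series. To do so, delete the sink of the first and the source of the second, and add all arcs from in-neighbors of the former to out-neighbors of the latter. The result is satisfied if and only if both gadgets are. A pair without items gets the gadget with the single arc $\sigma\tau$.

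Our plan is to encode the cuts of all gadgets as the zeros of one nonnegative quadratic function $F$. We then build a graph in which the relevant separators have size $k+F$.

### 4.1 A quadratic function

Define a poset $P$ with the following elements: one element $r_0$; elements $r_i,t_i$ for each color $i\in\{1,\dots,\ell\}$; elements $b_u,f_u$ for each left gadget $u$; and an element $a_e$ for each item $e$. The order is generated by
$$r_0<t_i,\qquad r_i<t_i,\qquad r_i<f_u<t_i,\qquad b_u<f_u,\qquad b_u<a_e<f_u,$$
where $u$ has color $i$ and $e\in I_u$.

Let $P_i=\{x\in P:x\le t_i\}\setminus\{r_0\}$. The sets $P_1,\dots,P_\ell$ are upward closed and partition $P\setminus\{r_0\}$. The minimal elements of $P$ are $r_0$, the $r_i$ and the $b_u$. Define a poset $P'$ in the same way from the right gadgets. All notation for $P'$ carries a prime.

A **state** is a pair $(X,X')$ of nonempty downward closed sets $X\subseteq P$ and $X'\subseteq P'$. In formulas, the name of an element of $P$ also denotes the $0/1$ variable that indicates its membership in $X$. A further variable $\pi_i$ indicates that $X$ meets $P_i$. Put
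$$R=\sum_{i=1}^\ell r_i,\qquad\Pi=\sum_{i=1}^\ell\pi_i,\qquad\Delta=r_0+\Pi-1,\qquad\Lambda=r_0+R+\sum_ub_u-1 .$$
In every state $\Pi\ge R$. Also $\Delta\ge0$, since $X$ is nonempty, and $\Lambda\ge0$, since $X$ contains a minimal element.

To each node $y$ of each gadget $g$ we attach two $0/1$ quantities $\alpha_g(y)$ and $\beta_g(y)$, given in Table 2.

| gadget $g$ | $\alpha_g(\sigma)$ | $\alpha_g(e)$ | $\alpha_g(\tau)$ | $\beta_g(\sigma)$ | $\beta_g(e)$ | $\beta_g(\tau)$ |
|---|---|---|---|---|---|---|
| left $u$ | $b_u$ | $a_e$ | $f_u$ | $0$ | $t'_{j(e)}$ | $1$ |
| middle $(i,j)$ | $\pi_i$ | $f_{u(e)}$ | $t_i$ | $t'_j$ | $f'_{v(e)}$ | $\pi'_j$ |
| right $v$ | $1$ | $t_{i(e)}$ | $0$ | $f'_v$ | $a'_e$ | $b'_v$ |

**Table 2** The quantities $\alpha_g$ and $\beta_g$. Here $e$ is an item of $g$.

In every state, $\alpha_g(y)\le\alpha_g(\sigma)$ and $\beta_g(y)\le\beta_g(\tau)$ for all $y$. Define
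$$\begin{aligned}
F_0&=\Delta\Delta'+(\Pi-R)(1-r_0')+(\Pi'-R')(1-r_0),\\
F_1&=(r_0+R)\,r_0'+\Lambda\sum_jt'_j+\Delta\Big(\sum_jt'_j+\sum_vf'_v\Big),\\
F_2&=\sum_g\ \sum_{yz\text{ an arc of }g}\big(\alpha_g(\sigma)-\alpha_g(z)\big)\big(\beta_g(\tau)-\beta_g(y)\big).
\end{aligned}$$
Let $F_1'$ be obtained from $F_1$ by exchanging the roles of $P$ and $P'$. Let $K$ be one plus the total number of arcs in the gadgets. For a positive integer $M$, to be chosen later, put
$$F=MF_0+K(F_1+F_1')+F_2 .$$
Every summand displayed in $F_0,F_1,F_2$ is nonnegative in every state, so $F\ge0$. A **zero** is a state with $F=0$.

The term $F_2$ encodes the arcs. The terms $F_1,F_1'$ will cancel its negative quadratic monomials. The term $F_0$ will make $|T|-k$ large.

Say that an item $e$ **covers** a state if $a_e\in X$ and $a'_e\in X'$. If $\alpha_g(e)=\beta_g(e)=1$ for some $g$, then $e$ covers the state. This is because the corresponding elements in Table 2 are at least $a_e$ and $a'_e$ in the respective orders.

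**Lemma 5** *If $J\subseteq I$ satisfies all gadgets, then every zero is covered by an item of $J$.*

*Proof* Fix a zero $(X,X')$. We claim that some gadget $g$ has
$$\alpha_g(\sigma)=\beta_g(\tau)=1,\qquad\alpha_g(\tau)=\beta_g(\sigma)=0 .\tag{2}$$

If $r_0'=1$, then $F_1=0$ gives $r_0+R=0$. So $X$ contains no $f_u$, and it contains a minimal element of the form $b_u$. The gadget $u$ satisfies (2). If $r_0=1$, a right gadget satisfies (2) in the same way.

If $r_0=r_0'=0$, then all $t_i$ and $t'_j$ are $0$, while $\pi_i=\pi'_j=1$ for some $i,j$. The middle gadget $(i,j)$ satisfies (2).

Take a $\sigma\tau$-path of $g$ with items in $J$, and let $z$ be its first node with $\beta_g(z)=1$. By (2), $z$ exists and $z\ne\sigma$. Its predecessor $y$ has $\beta_g(y)=0$. The summand of the arc $yz$ in $F_2$ vanishes, so $\alpha_g(z)=1$. Hence $z\ne\tau$, and $z$ is an item of $J$ that covers the state. □

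**Lemma 6** *If $J\subseteq I$ fails to satisfy some gadget, then some zero is covered by no item of $J$.*

*Proof* Let $g$ be an unsatisfied gadget. Let $Y$ consist of $\sigma$ and the items of $J$ that can be reached from $\sigma$ in $g$ through items of $J$. Let $Z$ be the set of heads of arcs with tail in $Y$, and let $Z'=I_g\setminus Y$. Then $Z\subseteq I_g$ and $J\cap Z\cap Z'=\emptyset$. Moreover, every arc $yz$ of $g$ has $z\in Z$ or $y\in Z'$.

We construct a zero that is covered only by items of $Z\cap Z'$. In each case below, $\alpha_g=1$ on $Z$ and $\beta_g=1$ on $Z'$, so $g$ contributes $0$ to $F_2$. Any other gadget contributes $0$ if its $\alpha$ or its $\beta$ is constant on its nodes.

*Case 1: $g$ is a left gadget $u$.* Let
$$X=\{b_u\}\cup\{a_e:e\in Z\},\qquad X'=\{r_0'\}\cup\bigcup_{e\in Z'}P'_{j(e)} .$$
Here $\Delta=\Lambda=r_0=R=0$, and $X$ contains no element of type $t$ or $f$. Thus $F_1=F_1'=0$. Also $r_0'=1$ and $\Pi'=R'$, so $F_0=0$.

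The other left gadgets have $\alpha\equiv0$. Every $P'_j$ is contained in $X'$ or disjoint from it, so every middle and every right gadget has constant $\beta$. Thus $F_2=0$.

If $e$ covers this state, then $e\in Z$ and $j(e)=j(e')$ for some $e'\in Z'$. By (C1), $e=e'$.

*Case 2: $g$ is a right gadget $v$.* The same argument applies to
$$X=\{r_0\}\cup\bigcup_{e\in Z}P_{i(e)},\qquad X'=\{b'_v\}\cup\{a'_e:e\in Z'\}.$$

*Case 3: $g$ is the middle gadget $(i,j)$.* Let $X$ be the downward closure of $\{r_i\}\cup\{f_{u(e)}:e\in Z\}$. Let $X'$ be the downward closure of $\{r'_j\}\cup\{f'_{v(e)}:e\in Z'\}$.

Here $r_0=r_0'=0$ and $\Pi=R=\Pi'=R'=1$, so $\Delta=\Delta'=0$. Neither set contains an element of type $t$. Thus $F_0=F_1=F_1'=0$.

Every left gadget has constant $\alpha$, and every right gadget has constant $\beta$. Every other middle gadget has $\alpha\equiv0$ or $\beta\equiv0$. Thus $F_2=0$.

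If $e$ covers this state, then $u(e)=u(e_1)$ for some $e_1\in Z$, and $v(e)=v(e_2)$ for some $e_2\in Z'$. So $e$ has the color pair $(i,j)$, as do $e_1$ and $e_2$. By (C1), $e=e_1=e_2$. □

### 4.2 The graph

Call the $2\ell+2$ elements $r_0,\dots,r_\ell,r_0',\dots,r'_\ell$ **heavy**. Square brackets denote the $0/1$ value of a condition.

**Lemma 7** *One can compute in polynomial time a value of $M$, positive integer weights $w$ on $P\cup P'$ of total $(2\ell+3)M$, and a list of pairs $(U_m,U'_m)$ of upward closed subsets of $P$ and $P'$, such that in every state*
$$F=M-w(X)-w(X')+\sum_m[X\cap U_m\ne\emptyset]\,[X'\cap U'_m\ne\emptyset].\tag{3}$$
*Both $M$ and the length of the list are polynomially bounded.*

*Proof* Expand $F$ as a formal polynomial in the element variables and the variables $\pi_i,\pi_j'$. Every quadratic monomial is a product of an unprimed and a primed variable. Direct expansion gives
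$$F_0=1-(r_0+R)-(r_0'+R')+\Pi\Pi'+Rr_0'+r_0R'+r_0r_0' .$$
So the quadratic coefficients of $F_0$ are nonnegative. The same is clear for $F_1$ and $F_1'$.

By Table 2, the negative quadratic monomials of $F_2$ have the forms
$$b_ut'_j,\quad\pi_if'_v,\quad\pi_it'_j\qquad\text{and}\qquad t_ib'_v,\quad f_u\pi'_j,\quad t_i\pi'_j .$$
An arc contributes any given one of them at most once. The first three forms occur with coefficient $1$ in $F_1$, and the last three in $F_1'$. By the choice of $K$, all quadratic coefficients of $F$ are nonnegative integers.

None of $F_1,F_1',F_2$ has a constant term, or a linear term in some $\pi_i$ or $\pi'_j$. Hence the constant term of $F$ is $M$, and its linear part involves only element variables. The coefficient of an element $x$ is $d_x-M$ if $x$ is heavy, and $d_x$ otherwise. Here $d_x$ is a polynomially bounded integer that does not depend on $M$.

Put $L=1+\max_x|d_x|$ and $M=L(|P|+|P'|)$. Let $w(x)=L+M$ for heavy $x$, and $w(x)=L$ otherwise. The total weight is $(2\ell+3)M$, and
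$$F=M-w(X)-w(X')+\sum_x(L+d_x)\,x+(\text{quadratic part of }F).$$

Regard each term $x$ in the sum as the product of $x$ with the constant $1$ on the other side. Every unprimed factor now equals $[X\cap U\neq\emptyset]$ for an upward closed set $U$. For an element $x$ take $U=\{y:y\ge x\}$, for $\pi_i$ take $U=P_i$, and for the constant $1$ take $U=P$. The same holds for primed factors. Listing each product as many times as its coefficient gives (3). □

For each $x\in P\cup P'$, create a set $T_x$ of $w(x)$ terminals. Write $T_X=\bigcup_{x\in X}T_x$, and put
$$S=T_P,\qquad S'=T_{P'},\qquad T=S\cup S',\qquad k=|T|-M=(2\ell+2)M .$$
The non-terminal nodes of $G$, and all its edges, are as follows.

- For each $m$, there is a node $z_m$ adjacent to all terminals in $T_{U_m}\cup T_{U'_m}$.
- There are $k+1$ nodes adjacent to all of $S$.
- There are $k+1$ further nodes adjacent to all of $S'$.

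For each item $e$ there is one link, joining a node of $T_{a_e}$ to a node of $T_{a'_e}$.

**Lemma 8** *$G$ is $k$-$T$-connected. Up to exchanging the inner part and the co-set, the members of $\mathcal T$ are exactly the bisets on $T$ with inner part $T_X$ and co-set $T_{X'}$, where $(X,X')$ is a zero.*

*Proof* Let $\mathbb A$ be a separating biset with $|\partial\mathbb A|\le k$. Any two nodes of $S$ have $k+1$ common neighbors, so $S$ cannot meet both $A$ and $A^*$. The same holds for $S'$. We may therefore assume that $A\cap T\subseteq S$ and $A^*\cap T\subseteq S'$.

Let $X$ be the downward closure of $\{x:T_x\cap A\ne\emptyset\}$, and define $X'$ from $A^*$ in the same way. Then $(X,X')$ is a state, $A\cap T\subseteq T_X$, and $A^*\cap T\subseteq T_{X'}$.

Since $U_m$ is upward closed, $z_m$ has a neighbor in $A$ if and only if $X$ meets $U_m$. Likewise, it has a neighbor in $A^*$ if and only if $X'$ meets $U'_m$. If both hold, then $z_m\in\partial\mathbb A$. By (3),
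$$\begin{aligned}
|\partial\mathbb A|&\ge|T|-|A\cap T|-|A^*\cap T|+\sum_m[X\cap U_m\ne\emptyset]\,[X'\cap U'_m\ne\emptyset]\\
&\ge|T|-M+F(X,X')\ \ge\ k .
\end{aligned}$$
Thus $G$ is $k$-$T$-connected. Moreover, equality holds throughout. So $(X,X')$ is a zero, $A\cap T=T_X$, and $A^*\cap T=T_{X'}$.

Conversely, let $(X,X')$ be a zero. Delete the terminals outside $T_X\cup T_{X'}$, and the nodes $z_m$ that have neighbors in both $T_X$ and $T_{X'}$. By (3), exactly $k$ nodes are deleted. No remaining non-terminal has neighbors in both sets, and every edge of $G$ joins a terminal to a non-terminal. Hence the deleted nodes separate $T_X$ from $T_{X'}$. □

Parts (i) and (iii) of Theorem 3 follow from the construction and Lemma 8. The link of an item $e$ covers the biset of a zero if and only if $e$ covers that zero. So part (ii) follows from Lemmas 1, 5, 6 and 8. This completes the proof of Theorem 3, and with it the proof of Theorem 1.

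## 5 The constant 3 cannot be raised (Proposition 1)

Let opt denote the optimal cost, and let $H(\mu)$ be the $\mu$th harmonic number. The first two purchases of Nutov's algorithm give the following.

**Lemma 9 ([15, Section 3], based on [14])** *Let $|T|\ge k+3$ and $\mu=\lfloor2|T|/(|T|-k)\rfloor$. For both directed and undirected graphs, one can compute in polynomial time a link set $J$ of cost at most $2\,\mathrm{opt}$ such that each of $\mathcal T^J$ and $(\mathcal T^J)^*$ has at most $2\mu+\mu^2H(\mu)$ cores.*

Assume that $|T|\ge(1+\delta)k$, and let $\mathcal F=\mathcal T^J$. Form a set $Q$ by picking one node from the inner part of each core of $\mathcal F$ and of $\mathcal F^*$. Then $|Q|$ is bounded in terms of $\delta$, and $Q$ meets the inner part and the co-set of every member of $\mathcal F$. If $|T|\le k+2$, then $|T|$ itself is bounded in terms of $\delta$, and we take $J=\emptyset$ and $Q=T$. It remains to find a cheapest cover of $\mathcal F$, whose cost is at most opt.

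Partition $\mathcal F$ into at most $3^{|Q|}$ **classes** according to the pair $(A\cap Q,A^*\cap Q)$. Any two members of a class cross, so each class is closed under intersection and union. For a class $\mathcal R$ and $h,t\in T$, let
$$\mathcal R[h,t]=\{\mathbb A\in\mathcal R:h\in A^+,\ t\notin A\}.$$
Fix an **initial pair** $(h_0,t_0)$ for $\mathcal R$, with $h_0\in A\cap Q$ and $t_0\in A^*\cap Q$ for $\mathbb A\in\mathcal R$. Then $\mathcal R[h_0,t_0]=\mathcal R$. A link $e$ **allows** the step $(h,t)\to(h',t')$ in $\mathcal R$ if every member of $\mathcal R[h,t]$ is covered by $e$ or belongs to $\mathcal R[h',t']$. In particular, every link allows a pair to stay unchanged.

A **configuration** assigns a pair to each class. It is **final** if all the corresponding families $\mathcal R[h,t]$ are empty. If a link allows, in every class, the step from one configuration to another, we join the two by an arc whose length is the cost of that link.

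The resulting digraph has polynomial size for fixed $\delta$. To construct it, we need only test whether $\mathcal F$ has a member that places each of boundedly many given terminals, including those of $Q$, in a prescribed part: inner part, boundary or co-set. Each test is a minimum node-cut computation in $G\cup J$.

**Lemma 10** *The links of a shortest path from the initial configuration to a final one form a cheapest cover of $\mathcal F$.*

*Proof* Along any path from the initial configuration, the members of $\mathcal R$ not yet covered lie in the current family $\mathcal R[h,t]$. So the links of a path to a final configuration cover $\mathcal F$.

Conversely, take an optimal cover. Choose distinct links $e_1,\dots,e_n$ from it so that $e_m$ covers a core $\mathbb C_m$ of $\mathcal F_{m-1}=\mathcal F^{\{e_1,\dots,e_{m-1}\}}$, and $\mathcal F_n=\emptyset$. We show that this sequence of links leads to a final configuration. Steps in different classes are chosen independently, so fix a class $\mathcal R$ and put $\mathcal R_m=\mathcal R\cap\mathcal F_m$.

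We construct sets $Y_m,Z_m\subseteq T$ such that
$$\mathcal R_m=\{\mathbb A\in\mathcal R:Y_m\subseteq A^+,\ Z_m\cap A=\emptyset\},$$
and such that $e_1,\dots,e_m$ can lead from the initial pair to every pair in $Y_m\times Z_m$. Start with $Y_0=\{h_0\}$ and $Z_0=\{t_0\}$. If $e_m$ covers no member of $\mathcal R_{m-1}$, keep both sets. Otherwise write $e_m=uv$, with $u\in C_m$ and $v\in C_m^*$.

Suppose first that some $\mathbb B\in\mathcal R_{m-1}$ has $u\in B$ and $v\in B^*$. A member of a crossing family contains every core that it crosses. Hence $\mathbb C_m\subseteq\mathbb B$. Every $\mathbb A\in\mathcal R_{m-1}$ agrees with $\mathbb B$ on $Q$, so
$$A\cap C_m\supseteq C_m\cap Q\ne\emptyset,\qquad A^*\cap C_m^*\supseteq B^*\cap Q\ne\emptyset .$$
Thus $\mathbb A$ also crosses $\mathbb C_m$ and contains it, and so $u\in A$. It follows that $\mathcal R_m=\{\mathbb A\in\mathcal R_{m-1}:v\in A^+\}$. Put $Y_m=Y_{m-1}\cup\{v\}$ and $Z_m=Z_{m-1}$.

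We claim that for some $h\in Y_{m-1}$, every $\mathbb A\in\mathcal R$ with $h\in A^+$ has $u\in A$. Otherwise choose a counterexample $\mathbb A_h$ for each $h$. Then $\mathbb B\cap\bigcup_h\mathbb A_h$ belongs to $\mathcal R_{m-1}$ and its inner part misses $u$, a contradiction. For this $h$, the link $e_m$ allows the step $(h,t)\to(v,t)$ for every $t$. So the new pairs can be reached.

The only other possibility is that the graph is undirected and some $\mathbb B\in\mathcal R_{m-1}$ has $v\in B$ and $u\in B^*$. Then $\mathcal F_{m-1}$ is symmetric, and the same argument applies to the class $\mathcal R^*$, with the roles of $Y$ and $Z$ exchanged.

Finally, $\mathcal R[h,t]=\emptyset$ for some $(h,t)\in Y_n\times Z_n$. Otherwise choose $\mathbb A_{ht}\in\mathcal R[h,t]$ for each such pair. Then $\bigcup_h\bigcap_t\mathbb A_{ht}$ belongs to $\mathcal R_n$, which is empty. □

The cover from Lemma 10, together with $J$, is feasible and costs at most $3\,\mathrm{opt}$. This proves Proposition 1.
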